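# GROWTH RATES FOR BREAKPOINTS IN PARAMETRIC 0–1 PROGRAMS AND IN NETWORK PROGRAMS WITH ONE PARAMETRIC ARC

Claude

*Autonomous unpublished manuscript*

For minimum cost flow problems with $m$ arcs (parallel arcs allowed), of which one has a parametric cost, the largest possible number of breakpoints is $3^{m/6}$ up to a constant factor. For transportation problems with $n$ nodes and one parametric cost it is $O(2^{n/2})$. Every parametric cost 0–1 problem in $m$ variables has $O(1.4706^m)$ breakpoints.

*Key words:* Parametric Programming, Network Programming, 0–1 Programming, Shadows of Polytopes.

## 1. Introduction

Let $f(\lambda)=\min\{(c+\lambda c^*)x : x\in X\}$, where $X$ is a non-empty polytope or finite set. The function $f$ is concave and piecewise linear, and the points where its slope changes are its *breakpoints*. Carstensen [3] gave a network problem and a 0–1 problem in which the number of breakpoints is exponential in $\sqrt m$, where $m$ is the number of variables. She asked whether a 0–1 problem can have $a^m$ breakpoints for some $a>1$. Such growth is now known to occur in both classes. We ask how large $a$ can be.

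The first class is network programming. Carstensen converts Zadeh's example [11], in which the flow value is the parameter, into a parametric cost problem. Her conversion adds one arc $(s,t)$, and the slope of the cost of a flow is $x_{st}$ minus a constant. Apart from a linear term in $f$, every problem produced this way therefore has *one parametric arc*. Ruhe [10] used Zadeh's graph for further lower bounds. The best rate we know of comes from Disser and Skutella [5], whose sparse networks give about $2^{m/4}\approx1.189^m$ breakpoints. In the other direction, every breakpoint is the root of the cost of some cycle, and there are $O(1.443^m)$ cycles [1].

We close this gap for one parametric arc: the worst case lies between $\frac14\, 3^{m/6}$ and $30\cdot3^{m/6}$, where $3^{1/6}\approx1.201$. The example is a ternary version of the gadget in [5], and most of the work is in the upper bound. The same method shows that, among transportation problems with one parametric cost, Carstensen's count in terms of nodes is optimal up to a constant factor.

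These results are proved in Section 2.

The second class is 0–1 programming. Kortenkamp, Richter-Gebert, Sarangarajan and Ziegler [8] studied it in the equivalent form of planar projections, or shadows, of 0–1 polytopes; see also [7]. They obtained a lower bound of order $2^{m/3}\approx1.26^m$ and an upper bound of about $2^{0.92m}$. A better upper bound can be read off from coding theory. Solutions chosen from different linear pieces of $f$ have distinct pairwise sums, and Cohen, Litsyn and Zémor [4] bound the size of such a set of 0–1 vectors by $2^{(0.5753+o(1))m}\approx1.49^m$.

We improve on both bounds, to $O(2^{0.5564m})$. The best constant in Carstensen's question thus lies between $1.2599$ and $1.4706$. We do not determine it.

This bound and a version for bounded integer variables are proved in Section 3.

## 2. Network programming

Parallel arcs are allowed throughout. We begin with the example.

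**Definition.** The network $G_0$ is one arc $(s_0,t_0)$ with capacity $1$ and cost $0$. Given $G_k$, put $F=3^k$. The network $G_{k+1}$ has a new source $s_{k+1}$, a new sink $t_{k+1}$, and six new arcs of capacity $F$:

- $(s_{k+1},s_k)$ and $(t_k,t_{k+1})$, each of cost $0$;
- $(s_{k+1},t_k)$ and $(s_k,t_{k+1})$, each of cost $F-\frac12$;
- second copies of $(s_{k+1},s_k)$ and $(t_k,t_{k+1})$, each of cost $F$.

Let $g_k(v)$ be the minimum cost of a flow of value $v$ in $G_k$.

**Lemma 1.** *The domain of $g_k$ is $[0,3^k]$, and $g_k$ has slope $j$ on $[j,j+1]$ for $j=0,\dots,3^k-1$.*

**Proof.** This is clear for $k=0$. Consider a flow of value $v$ in $G_{k+1}$ that sends $y$ units through $G_k$. Clearly $0\le v\le3F$. By conservation, the two arcs of cost $F-\frac12$ together carry $v-y$, and the other four new arcs together carry $v+y$. The cost is therefore at least

$$g_k(y)+(F-\tfrac12)(v-y)+F\max\{0,\,v+y-2F\},\tag{1}$$

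where $0\le y\le F$, $0\le v-y\le2F$ and $v+y\le4F$. For any such $y$, the value (1) is attained by giving equal flows to the two arcs of each pair and filling the arcs of cost $0$ first.

By induction the slopes of $g_k$ lie in $[0,F-1]$. So (1) decreases in $y$ for $y<2F-v$ and increases for $y>2F-v$. The best feasible $y$ is $v$, $2F-v$ or $v-2F$, according as $v$ lies in the first, second or last third of $[0,3F]$. On these three intervals $g_{k+1}(v)$ equals, up to additive constants,

$$g_k(v),\qquad g_k(2F-v)+(2F-1)v,\qquad g_k(v-2F)+2Fv .$$

The successive slopes are $0,1,\dots,3F-1$. ∎

For the upper bounds, take any minimum cost flow problem with at most $m$ arcs, arbitrary supplies, and a non-empty bounded feasible set. Suppose that only the cost of the arc $a_0=(s,t)$ depends on $\lambda$. After rescaling, this cost is $c_0+\lambda$. If $a_0$ is a loop there is at most one breakpoint. Otherwise we discard all loops and all components not containing $a_0$. Paths and cycles are simple and may traverse arcs in either direction; a backward arc contributes the negative of its cost.

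We may assume that:

(a) at each vertex of the feasible set, the arcs strictly between their bounds form a spanning tree;

(b) at each $\lambda$, at most one cycle has cost zero, and such a cycle contains $a_0$.

To obtain (a), widen all finite lower and upper bounds by small generic amounts. To obtain (b), perturb the constant cost terms to be linearly independent over the rationals. As the perturbation tends to zero, $f$ converges pointwise. The breakpoints are witnessed by strict inequalities $2f(\lambda)>f(\lambda-\eta)+f(\lambda+\eta)$ on disjoint intervals. These inequalities survive a small perturbation, so the number of breakpoints does not fall.

Let the breakpoints be $\lambda_1<\dots<\lambda_T$, where we may assume $T\ge2$, and put $\Lambda=(\lambda_1,\lambda_T)$. The difference of two optimal flows decomposes into cycles of cost zero. By (b), each open linear piece of $f$ therefore has a unique optimal flow, and by (a) it has a tree. The slope $x_{a_0}$ decreases strictly from piece to piece, so on $\Lambda$ this tree contains $a_0$. Deleting $a_0$ leaves an *$s$-tree* and a *$t$-tree*.

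At a breakpoint, let $B$ and $B'$ be the trees before and after, and let $C$ be the cycle of cost zero. The optimal flow changes by a push from $s$ to $t$ along $C-a_0$. Halfway through this push, the arcs strictly between their bounds are $B\cup C=B'\cup C$. Every cycle among them has cost zero, so $C$ is the only one. Thus $C$ has exactly one arc outside $B$, the *entering arc*, and exactly one outside $B'$, the *leaving arc*. These may coincide.

For $\lambda\in\Lambda$, define potentials by $\pi_s=0$ and $\pi_j-\pi_i=c_a(\lambda)$ for each tree arc $a=(i,j)$. Any arc satisfying this equation is *tight*. At a breakpoint $B$ and $B'$ give the same potentials, so each $\pi_i$ is continuous. Its slope is $0$ while $i$ is in the $s$-tree and $1$ while $i$ is in the $t$-tree. This is a form of the familiar monotonicity of distances in the successive shortest path method [2]. Away from breakpoints only tree arcs are tight, since otherwise (a) would let us push flow around a cycle of cost zero.

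**Definition.** A path $P$ starting at $s$ or $t$ is *present* at a non-breakpoint $\lambda\in\Lambda$ if it lies in the $s$-tree or the $t$-tree. It is present at a breakpoint in $\Lambda$ if it is present on both sides. Let $I(P)$ be the open set on which $P$ is present, and call $P$ *used* if $I(P)\ne\emptyset$. For a used path $P$:

- $X(P)$ is the set of arcs $e$ for which the extension $Pe$ is used;
- $Y(P)$ is the set of arcs other than $a_0$ that join the last node of $P$ to a node off $P$ and are tight somewhere in $I(P)$;
- the *weight* $w(P)$ is the sum of $|X(P')|$ over all proper initial segments $P'$ of $P$, including the one with no arcs.

Note that $X(P)\subseteq Y(P)$.

**Lemma 2.** *For every used path $P$, the set $I(P)$ is an interval.*

**Proof.** Suppose $P$ starts at $s$ and is present at two values of $\lambda$. Each node of $P$ has the same potential at both values. Potentials are non-decreasing, so those on $P$ are constant in between. The arcs of $P$ therefore remain tight, and so remain in the tree. If $P$ starts at $t$, use the non-increasing functions $\pi_i-\pi_t$ instead. ∎

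The next lemma says that the two trees must share the available arcs.

**Lemma 3.** *Let $P$ start at $s$ and $Q$ start at $t$, and suppose $I(P)\cap I(Q)\neq\emptyset$. Then*

$$w(P)+w(Q)+\max\{|Y(P)|,|Y(Q)|\}\le m-1 .$$

**Proof.** We first show that

$$Y(P)\cap X(Q)=\emptyset .\tag{2}$$

An arc $e$ in both sets joins the last node $i$ of $P$ to the last node $j$ of $Q$. Put $\delta=\pi_j-\pi_i$. On $I(P)$ the slope of $\pi_i$ is $0$, and on $I(Q)$ the slope of $\pi_j$ is $1$. Hence $\delta$ is non-decreasing on the interval $I(P)\cup I(Q)$, and strictly increasing on $I(P)\cap I(Q)$.

Choose $\alpha\in I(P)$ at which $e$ is tight, and choose $\beta\in I(Qe)\subseteq I(Q)$. Near $\beta$ the node $i$ is in the $t$-tree, so $\beta\notin I(P)$. The segment between $\alpha$ and $\beta$ is covered by the open intervals $I(P)$ and $I(Q)$ and meets both. It therefore meets their intersection in an interval of positive length, so $\delta(\alpha)\ne\delta(\beta)$. But $e$ is tight at both points, a contradiction. This proves (2).

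Now consider $Y(P)$, the sets $X(P')$ for proper initial segments $P'$ of $P$, and the sets $X(Q')$ for proper initial segments $Q'$ of $Q$. Two of these sets belonging to the same path are disjoint, because the arcs in the later set do not meet earlier nodes of that path. Two belonging to different paths are disjoint by (2), applied to initial segments. None contains $a_0$. Hence $w(P)+w(Q)+|Y(P)|\le m-1$. The argument for $Y(Q)$ is symmetric. ∎

We count paths with the inequality $d\le3^{d/3}$ for positive integers $d$, which also underlies the cycle count in [1].

**Lemma 4.** *For each integer $k\geq0$, fewer than $3\cdot3^{k/3}$ used paths from $s$ have weight at most $k$. The same holds for $t$.*

**Proof.** The used paths from $s$ form a rooted tree under extension. In it, the weight of a vertex is the total number of children of its proper ancestors. We show by induction on $k$ that any rooted tree has at most $3\cdot3^{k/3}-1$ vertices of weight at most $k$.

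Let the root have $d$ children. If $d=0$ or $d>k$, only the root is counted. Otherwise the count is at most $1+d(3\cdot3^{(k-d)/3}-1)$. For $d\ge2$ the claim follows from $d\le3^{d/3}$. For $d=1$ it follows from $3(3^{1/3}-1)>1$. ∎

**Theorem 1.** *A minimum cost flow problem with at most $m$ arcs, a non-empty bounded feasible set, and one parametric arc has fewer than $30\cdot3^{m/6}$ breakpoints. For every $m\ge2$, some such problem (with parallel arcs allowed) has more than $\frac14\,3^{m/6}$ breakpoints.*

**Proof.** For the example, let $k=\lfloor(m-2)/6\rfloor$. In the manner of [3], add to $G_k$ an arc $(s_k,t_k)$ of cost $\lambda$ and capacity $3^k$, and require a flow of value $3^k$. There are $6k+2$ arcs, and

$$f(\lambda)=\min_v\{g_k(v)+\lambda(3^k-v)\}.$$

By Lemma 1 the breakpoints are $0,1,\dots,3^k-1$. Their number is $3^k\ge3^{(m-7)/6}>\frac14\,3^{m/6}$.

For the upper bound, consider a breakpoint $\lambda_i$ with $i\ge2$. Its cycle consists of $a_0$, the entering arc $e$, and paths $P$ from $s$ and $Q$ from $t$ that are present just before $\lambda_i$. Charge $\lambda_i$ to whichever of $P$ and $Q$ has smaller weight, breaking ties arbitrarily.

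Suppose a path $R$ receives a charge. By Lemma 3, $|Y(R)|\le m-1-2w(R)$. At most one breakpoint charged to $R$ is the right endpoint of $I(R)$. Every other one lies in $I(R)$, and its entering arc $e$ belongs to $Y(R)$.

The potential difference across such an arc $e$ is monotone on $I(R)$, so $e$ is tight on a single subinterval, possibly a point. The breakpoint is the left endpoint of that subinterval, because $e$ is not tight just before it enters. Different breakpoints thus give different arcs of $Y(R)$, and $R$ receives at most $m-2w(R)$ charges.

Summing over used paths from both $s$ and $t$, and applying Lemma 4,

$$T-1\le\sum_R\max\{0,\,m-2w(R)\}=\sum_{j=0}^{m-1}\bigl|\{R:2w(R)\le j\}\bigr|\le6\sum_{j=0}^{m-1}3^{j/6}<30\,(3^{m/6}-1).$$

The last step uses $3^{1/6}>1.2$. ∎

Carstensen also counts nodes. By a *transportation problem* we mean a problem in which every arc is uncapacitated and runs from a supply node to a demand node.

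**Theorem 2.** *A feasible transportation problem with $n$ nodes and one parametric arc has fewer than $4\cdot2^{\lfloor(n-1)/2\rfloor}$ breakpoints.*

**Proof.** Let $P$ be a used path from $s$ with last node $u$, and let $e\in X(P)$. If $I(Pe)$ begins inside $I(P)$, then $e$ enters there. Flow is pushed along $e$ away from $u$ and moves off its lower bound, so $e$ is directed out of $u$. If $I(Pe)$ ends inside $I(P)$, then $e$ leaves there. Flow is again pushed away from $u$, but now reaches its lower bound, so $e$ is directed into $u$.

All arcs at $u$ point the same way. Hence the intervals $I(Pe)$, $e\in X(P)$, share an endpoint and are nested. The same holds for paths from $t$, with the directions reversed.

Rank the arcs of $X(P)$ as $1,2,\dots$, from the largest interval to the smallest, breaking ties arbitrarily. Whenever the extension of rank $\rho$ is present, at least $\rho$ extensions of $P$ are present. Let $r(P)$ be the sum of the ranks along $P$. A path is determined by its starting node and its sequence of ranks. So each of $s$ and $t$ starts at most $2^k-1$ used paths with $1\le r(P)\le k$.

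Consider $\lambda_i$ with $1<i<T$, and let $P,e,Q$ be as in the proof of Theorem 1. The leaving arc is not $a_0$. It is not $e$ either, since there are no upper bounds. By symmetry, suppose it lies on $P$. Then $\lambda_i$ is an endpoint of both $I(P)$ and $I(Qe)$.

Now $r(P)$ is at most the number of arcs in the old $s$-tree. Also $r(Qe)$ is at most the number of arcs of the new $t$-tree that meet $Q$, and all of these except $e$ were in the old $t$-tree. The two old trees have at most $n-2$ arcs together, so $r(P)+r(Qe)\le n-1$.

Thus $\lambda_i$ is an endpoint of $I(R)$ for some $R$ with $1\le r(R)\le k=\lfloor(n-1)/2\rfloor$. This gives $T-2\le4(2^k-1)$. ∎

Zadeh's network is a modified transportation problem, with capacities only on the arcs at $s$ and $t$. In Carstensen's version, give the added arc a capacity equal to the required flow value, and replace the flow on each capacitated arc by its unused capacity. The result is a transportation problem on the same nodes. On $2p+2$ nodes she obtains $2^p+2^{p-2}-1$ breakpoints, while Theorem 2 allows fewer than $4\cdot2^p$.

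## 3. 0–1 problems

Now let $X\subseteq\mathbb Z^m$ be finite and non-empty, and let $c$ and $c^*$ be arbitrary. Choose one optimal solution from the interior of each linear piece of $f$, and call the resulting set $S$. There are $|S|-1$ breakpoints.

We use the following form of the Szemerédi–Trotter theorem [9]. *There is a constant $K$ such that $p$ points and $q$ simple plane curves, any two of which meet at most once, have at most $K((pq)^{2/3}+p+q)$ incidences.* The idea of applying it to translates of a convex curve is taken from Elekes, Nathanson and Ruzsa [6]. What we add is a choice of translates suited to the cube.

**Lemma 5.** *Let $A,B\subseteq\mathbb Z^m$ be finite. Suppose that for each $x\in S$ there are at least $D$ vectors $z\in A$ with $x+z\in B$. Then*

$$|S|\,D\le K\bigl((|A||B|)^{2/3}+|A|+|B|\bigr).$$

**Proof.** Put $p(x)=(c^*x,cx)$. The points $p(x)$, $x\in S$, have distinct first coordinates and form a strictly convex chain. This remains true after a small change in $c^*$. We may therefore assume that the components of $c^*$ are linearly independent over the rationals, so that $z\mapsto c^*z$ is one-to-one on $\mathbb Z^m$.

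The chain lies on the graph $\Gamma$ of a strictly convex function $h:\mathbb R\to\mathbb R$. To construct $h$, lower each point $(\xi,\zeta)$ by $\varepsilon\xi^2$ for a small $\varepsilon>0$, interpolate by a convex piecewise linear function, and add $\varepsilon\xi^2$ back.

For $a\ne a'$ the function $h(\xi-a)-h(\xi-a')$ is strictly monotone. Hence any two of the curves $\Gamma+p(z)$, $z\in A$, meet at most once. Each pair $(x,z)\in S\times A$ with $x+z\in B$ gives an incidence between the point $p(x+z)\in p(B)$ and the curve $\Gamma+p(z)$. Different pairs give different incidences, and the incidence theorem applies. ∎

**Theorem 3.** *Every parametric cost problem with feasible set contained in $\{0,1\}^m$ has $O(m^2\kappa^m)$ breakpoints, where*

$$\kappa=(1300/729)^{2/3}<2^{0.5564}<1.4706 .$$

*The implied constant is absolute.*

**Proof.** By adding at most 80 variables fixed at zero, we may assume $m=81k$. Let

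$$A=\{z\in\{-1,0,1\}^m:\text{ exactly }17k\text{ components are non-zero}\},$$

$$B=\{y\in\{-1,0,1,2\}^m:\text{ exactly }k\text{ components lie in }\{-1,2\}\}.$$

Fix $x\in S$. For each partition of the coordinates into sets $J_0,J_1,J_2$ of sizes $64k$, $16k$ and $k$, put

$$z_i=\begin{cases}0&i\in J_0,\\ 1-2x_i&i\in J_1,\\ 2x_i-1&i\in J_2.\end{cases}$$

Then $z\in A$ and $x+z\in B$. Different partitions give different vectors $z$, so Lemma 5 applies with

$$D=\frac{m!}{(64k)!\,(16k)!\,k!}.$$

The number $|A|\,8^{-17k}$ is one term in the binomial expansion of $(1+\frac28)^m$, and $|B|\,64^{-k}$ is one term in that of $(2+\frac2{64})^m$. Therefore

$$|A|\le8^{17k}\left(\tfrac54\right)^m,\qquad |B|\le64^{k}\left(\tfrac{65}{32}\right)^m.\tag{3}$$

The number $D\,4^{-16k}64^{-k}$ is the largest term in the multinomial expansion of $(1+\frac14+\frac1{64})^m$, because its exponents $64k,16k,k$ are proportional to the three summands. There are at most $(m+1)^2$ terms, so

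$$D\ge\frac{4^{19k}}{(m+1)^2}\left(\tfrac{81}{64}\right)^m.\tag{4}$$

Since $(8^{17k}64^k)^{2/3}=4^{19k}$, inequalities (3) and (4) give

$$\frac{(|A||B|)^{2/3}}{D}\le(m+1)^2\left[\tfrac{64}{81}\left(\tfrac{325}{128}\right)^{2/3}\right]^m=(m+1)^2\kappa^m .$$

They also give

$$\frac{|A|}{D}\le(m+1)^2\left(2^{13/81}\cdot\tfrac{80}{81}\right)^m,\qquad \frac{|B|}{D}\le(m+1)^2\left(2^{-32/81}\cdot\tfrac{130}{81}\right)^m .$$

Both bases are less than $1.3$, and hence less than $\kappa$. By Lemma 5, $|S|\le3K(m+1)^2\kappa^m$. ∎

For variables with a larger range, a simpler choice of $A$ and $B$ shows that the exponent $\frac13$ is correct in the limit.

**Corollary.** *Let $u\ge2$ be an integer. Over all parametric cost problems with feasible set contained in $\{0,1,\dots,u\}^m$, the largest number of linear pieces of $f$ lies between $(u+1)^{\lfloor m/3\rfloor}$ and $3K(4u)^{m/3}$.*

**Proof.** Apply Lemma 5 with $A=\{1,\dots,u\}^m$, $B=\{1,\dots,2u\}^m$ and $D=u^m$. This gives

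$$|S|\le K\bigl((4u)^{m/3}+1+2^m\bigr)\le3K(4u)^{m/3}.$$

The lower bound is the standard parabola example (see [7, 8] for the binary case). For $0\le j<(u+1)^{\lfloor m/3\rfloor}$, let a feasible vector list the digits of $j$ and $j^2$ in base $u+1$, and give it the cost $j^2-2j\lambda$. This cost is linear in the digits, and the $j$th vector is the unique optimum at $\lambda=j$. ∎

## Conclusions

Three questions are left open.

(1) Theorems 1 and 2 assume one parametric arc. Do their rates hold when every arc has a parametric cost? The potentials need not then be monotone, so our proofs do not apply.

(2) The example in Theorem 1 uses parallel arcs. What is the exact rate for networks with one source, one sink and no parallel arcs?

(3) Is the rate for 0–1 problems $2^{1/3}$, as the Corollary suggests, or does it lie higher in the interval $[2^{1/3},\kappa]$?
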